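# Identification with Probability One of All Stochastic Context-Free Languages, with Bounds on Mind Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera and Oncina showed that stochastic deterministic linear languages can be identified in the limit with probability one, in time polynomial in the sample. They raised the same question for all context-free grammars. We answer it positively, allowing real probabilities, ambiguity, empty rules and chain rules. A deterministic learner converges to a smallest grammar of the target. From N examples it estimates the probabilities to within O(√(log log N / N)), with a constant depending on the target. They are eventually exact if the target has algebraic probabilities.

We also count how often the learner changes its rules. Suppose the target has a cycle-free grammar of size s with d free parameters. With any prescribed confidence there are at most d + ψ(ν(s)) changes. Here ψ is a computable unbounded function that may grow as slowly as we wish, and ν(s) is finite, though not known to be computable. On every unambiguous grammar, any successful learner can be forced to make d changes. For the class of linear grammars our bound is d + log\* s + O(1). For the class of all cycle-free grammars, a randomized variant makes O(s² log s) changes in expectation. We claim no polynomial bound on the number of examples.

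## 1 Introduction

To learn a stochastic grammar from strings one must find both its rules and their probabilities. When the probabilities are rational there are countably many candidates, and enumeration identifies the target with probability one [Hor69, Ang88, VC17]. With real probabilities there is a continuum of candidates, and many sets of rules may fit the same distribution.

For finite-state models the real case is well understood. Denis and Esposito identify probabilistic automata [DE04]. Denis, Esposito and Habrard identify rational stochastic languages in polynomial time, using signed weights estimated to within O(N^(−1/3)) [DEH06]. Beyond finite state, de la Higuera and Oncina treat stochastic deterministic linear (SDL) grammars [dlHO03], and Clark and Fijalkow give consistent estimators for anchored grammars satisfying further conditions [CF20].

The conclusion of [dlHO03] suggests that all context-free grammars might be identifiable in polynomial time, and asks for a more demanding criterion. Running time alone is indeed a weak requirement, since a learner can postpone work until its sample is large [Pit89]. For grammars in a normal form, that device and a compactness argument like the one in [DE04] already lead to identification of the rules. Such a learner may, however, pass through exponentially many grammars, and compactness gives no rate for the probabilities.

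We identify a smallest grammar among all context-free grammars, with a rate for its probabilities even when the language does not determine them uniquely. Our main contribution concerns the number of *mind changes*. Apart from the additive term stated in the abstract, one change per free parameter suffices. For unambiguous grammars, one per parameter is also necessary. To our knowledge these bounds are new even for SDL grammars. The connection between mind changes and topology comes from earlier work [LS06, Kel07]; see also [DP94] on testing with probability one. We bound the relevant topological depth by a dimension, and show how to use this bound when the size of the target is unknown.

Section 2 gives the definitions and Section 3 builds a canonical form. Section 4 presents the algorithm, its analysis and the lower bound. Three technical proofs are in the appendix.

## 2 Definitions

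### 2.1 Languages and Grammars

The alphabet Σ is fixed, and constants may depend on it. The empty string is λ, and Σ^{≤n} is the set of strings of length at most n.

A *grammar* G = (Σ, V, R, S) is context-free and reduced: every non-terminal occurs in some derivation tree. We take V = {1, …, |V|} and S = 1. The *size* and the number of *free parameters* of G are

‖G‖ = ∑_{(A→α)∈R} (1 + |α|)  and  d(G) = |R| − |V|.

There are at most (s + |Σ| + 2)^{2s} grammars of size s. A *subgrammar* is a grammar obtained by deleting rules and non-terminals, and renumbering.

A grammar is *linear* if each right-hand side contains at most one non-terminal. It is *cycle-free* if it has no derivation A ⇒⁺ A. In that case each string has finitely many derivation trees. Unambiguous grammars are cycle-free. SDL grammars have rules A → λ and A → aBw, with at most one rule for each pair (A, a), so they are linear and unambiguous.

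### 2.2 Stochastic Languages

A *stochastic language* is a probability distribution L on Σ\*. Its restriction to Σ^{≤n} is written L|n. All distances are in the supremum norm.

Let Θ(G) be the compact set of non-negative rule weights that sum to one at each non-terminal. It has dimension d(G). For θ ∈ Θ(G), let P_{G,θ}(w) be the total weight of the derivation trees of w. These numbers sum to at most one. Let Θ⁺(G) consist of the θ for which all weights are positive and the sum is exactly one. We say that G *generates* L if L = P_{G,θ} for some θ ∈ Θ⁺(G).

**Definition 1.** A class 𝒢 of grammars is *admissible* if it is decidable and closed under subgrammars, and every stochastic language generated by a member is also generated by a cycle-free member.

Every stochastic context-free language has a grammar in Chomsky normal form with real probabilities, where S → λ is allowed and S occurs on no right-hand side [AMP99, ESY12]. Hence the class of all grammars is admissible. So is the class of cycle-free grammars, which generates the same languages. SDL grammars form an admissible class. So do linear grammars, since eliminating the chain rules of a linear G gives a cycle-free linear grammar of size at most ‖G‖².

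A learner reads independent examples drawn from L. It may be silent at first, and afterwards it holds a hypothesis (G, θ). A *mind change* occurs whenever G is replaced by a different grammar. Adjustments of θ are not counted.

### 2.3 Semialgebraic Sets

We call a set or map *semialgebraic* if it is definable without parameters in the ordered field of real numbers. Such maps send algebraic points to algebraic points. We use the following standard facts [BPR06; vdD98, Chapters 4, 6 and 7].

- **(S1)** Quantifiers can be eliminated effectively.
- **(S2)** From a semialgebraic surjection one can compute a semialgebraic right inverse.
- **(S3)** Semialgebraic maps do not increase dimension. If Z is non-empty and semialgebraic, then cl(Z) ∖ Z has smaller dimension than Z.
- **(S4)** Given finitely many semialgebraic subsets of ℝ^D and semialgebraic maps on them, ℝ^D has a finite partition into semialgebraic C¹ submanifolds, called cells. Each given set is a union of cells, and each map is C¹ on each cell of its domain.

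## 3 A Canonical Form for Stochastic Context-Free Grammars

Fix an admissible class 𝒢, effectively listed as G₁, G₂, … by non-decreasing size. We first show that grammars of bounded size can be compared on finitely many strings.

**Proposition 1.** From G one can compute a semialgebraic map η from Θ(G) to some ℝ^r, and for each string w an integer polynomial q_w, such that P_{G,θ}(w) = q_w(η(θ)) for all θ ∈ Θ(G). The set Θ⁺(G) is effectively semialgebraic.

*Proof.* See the appendix.

**Definition 2 (Separation length).** Let ν(s) be the least n ≥ s such that

P_{G,θ}|n = P_{G′,θ′}|n implies P_{G,θ} = P_{G′,θ′}

for all G, G′ ∈ 𝒢 of size at most s and all θ ∈ Θ(G), θ′ ∈ Θ(G′). For t ≥ s, define ν_t(s) in the same way, with the conclusion weakened to agreement on Σ^{≤t}.

**Proposition 2.** The function ν is finite and non-decreasing. The number ν_t(s) is computable and at most min(t, ν(s)). It equals ν(s) when t ≥ ν(s).

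*Proof.* We use Hilbert's basis theorem, as is done for test sets in [AL85]. For a fixed pair G, G′, finitely many of the polynomials q_w(x) − q′_w(x′) generate the ideal of all of them. Agreement on the corresponding strings therefore implies agreement everywhere. There are finitely many pairs, so ν(s) is finite. Computability of ν_t(s) follows from Proposition 1 and (S1). The remaining claims follow from the definitions. ∎

We know of no computable bound on ν in general. For linear grammars we shall use the following estimate. Related bounds are known for multitape automata [HK91, Wor13].

**Proposition 3.** If all members of 𝒢 are linear, then ν(s) ≤ 2^{O(s)}.

*Proof.* See the appendix.

By *level n* we mean the space of real vectors indexed by Σ^{≤n}. For ‖G_i‖ ≤ n put

K_i^n = { P_{G_i,θ}|n : θ ∈ Θ⁺(G_i) }.

This set is semialgebraic, and its dimension is at most d(G_i). By (S2), compute a semialgebraic map σ_i^n : K_i^n → Θ⁺(G_i) that assigns to each point probabilities producing it. The *label* of a point at level n is the least i such that K_i^n contains it, if there is one.

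**Definition 3 (Canonical grammar).** Let L be generated by a member of 𝒢. Let i(L) be the least index of a grammar generating L, and c(L) the least index of a cycle-free one. Put

n(L) = ν(‖G_{c(L)}‖)  and  θ(L) = σ_{i(L)}^{n(L)}(L|n(L)).

The *canonical grammar* of L is (G_{i(L)}, θ(L)).

**Theorem 1.**

1. The canonical grammar defines L, and no smaller member of 𝒢 generates L. If some grammar with algebraic probabilities defines L, then θ(L) is algebraic.
2. For n ≥ n(L), the label of L|n is i(L).
3. There is ε > 0 such that L|n is at distance at least ε from K_i^n whenever n ≥ n(L), i < c(L) and G_i is cycle-free.

*Proof.* By the choice of n(L), for all i ≤ c(L) and θ ∈ Θ(G_i),

P_{G_i,θ}|n(L) = L|n(L) implies P_{G_i,θ} = L.  (1)

Since i(L) ≤ c(L), this gives part 2 and the first sentence of part 1. If L is defined by algebraic probabilities, then L|n(L) is algebraic by Proposition 1, and hence so is θ(L).

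For part 3, let G_i be cycle-free with i < c(L). Each P_{G_i,θ}(w) is a polynomial in θ, so the image of Θ(G_i) at level n(L) is compact. Suppose it contains L|n(L). By (1), L = P_{G_i,θ} for some θ ∈ Θ(G_i). Delete the rules of weight zero, and then the unreachable non-terminals. Each remaining non-terminal derives a terminal string, because L has total mass one. We obtain a cycle-free subgrammar that generates L and has index at most i. This contradicts i < c(L).

The distance at level n(L) is therefore positive. It cannot decrease at higher levels, and there are finitely many i to consider. ∎

The compactness argument does not apply to grammars with cycles. For S → S | a, the probability of a is discontinuous on Θ(G). The next proposition lets us handle such grammars, and also count mind changes.

**Proposition 4.** For each n, with D = |Σ^{≤n}|, one can compute closed semialgebraic sets

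∅ = F_{−1} ⊆ F₀ ⊆ … ⊆ F_D = ℝ^D

with the following properties.

1. Each point of F_h ∖ F_{h−1} has a neighbourhood O such that, for every i, the set O ∩ F_h is either disjoint from K_i^n or contained in it. In the second case σ_i^n is Lipschitz on O ∩ F_h.
2. If K_i^n meets F_h ∖ F_{h−1}, then h ≤ d(G_i).

*Proof.* See the appendix.

## 4 Learning Stochastic Context-Free Grammars

We first suppose that an oracle supplies closed balls B₁ ⊇ B₂ ⊇ … of real functions on Σ\*. They all contain L, and their radii tend to zero. Later we obtain such balls from the sample. At level n, a ball stands for its restriction to Σ^{≤n}.

**Definition 4.** The *depth* of a ball B at level n is the least h such that B meets F_h. Its *core* is the compact set B ∩ F_h. The ball *points to i* at level n if every point of its core has label i.

**Lemma 1.** Fix a level n.

1. If B′ ⊆ B and the two balls point to different indices, then B′ has greater depth than B.
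2. If B contains L, and L is generated by G ∈ 𝒢 with ‖G‖ ≤ n, then B has depth at most d(G).
3. Let n ≥ n(L). Every sufficiently small ball containing L points to i(L). Moreover its core contains L|n and lies in a fixed set on which σ_{i(L)}^n is Lipschitz.

*Proof.* Shrinking a ball cannot decrease its depth. If the depth stays the same, the new core is a non-empty subset of the old one. This proves part 1.

Let h be such that L|n ∈ F_h ∖ F_{h−1}. A ball containing L has depth at most h, so Proposition 4(2) gives part 2. Since F_{h−1} is closed, a small ball containing L has depth exactly h. Part 3 now follows from Proposition 4(1) and Theorem 1(2). ∎

A learner that knew the right level would thus change its mind at most d(G) times. The difficulty is that its estimate of the level keeps increasing, and each increase could restart the count. Our algorithm therefore looks ahead. It accepts an index only when a whole range of higher levels agrees, and this range grows with the number of changes already made.

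Fix a computable, non-decreasing, unbounded function ψ : ℕ → ℕ, which will control the range.

**Tables.** The expensive calculations do not depend on the data. Fix a computable enumeration of the algebraic points at each level. The *t-representative* of a ball at level n is the first of the first t algebraic points that lies in its core. If there is none, it is the lexicographically least point of the core. Recovering exact values by such a preference follows [Cov73, dlHT00].

Table t lists Σ^{≤t} and the grammars of size at most t, marking the cycle-free ones. It contains ψ(s) and ν_t(s) for s ≤ t. For each n ≤ t and each i with ‖G_i‖ ≤ n, it also contains quantifier-free formulas, in the centre and radius of a ball, expressing that:

- the ball meets K_i^n;
- the ball points to i at level n;
- a number y is a specified coordinate of σ_i^n(q), where q is the t-representative.

By (S1), one program can produce the tables in turn, writing all exponents in unary. Let t(j) be the number of tables it completes in j steps. Then t(j) is non-decreasing and unbounded, and table t(j) has length at most j. This is our use of the delaying device of [Pit89].

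**Algorithm 1.** Start with k = 0. At stage j, put t = t(j) and do the following.

1. Find the least c such that G_c is cycle-free, ‖G_c‖ ≤ t, and B_j meets K_c^t. If there is none, or if ψ(t) ≤ k, end the stage.
2. Put m = ν_t(‖G_c‖) and I = {m} ∪ {n > m : ψ(n) ≤ k}.
3. Look for i ≤ c such that B_j meets K_i^t and points to i at every level in I. If there is none, end the stage.
4. Output (G_i, σ_i^m(q)), where q is the t-representative of B_j at level m.
5. If k = 0, or if i differs from the index previously output, call this stage an *announcement* and increase k by one.

A stage without output leaves the hypothesis unchanged. Step 1 ensures that all levels in I are at most t, so table t suffices.

For G ∈ 𝒢 generating L, write

s(G, L) = max(‖G‖, ‖G_{c(L)}‖).

If G is cycle-free, this is simply ‖G‖.

**Lemma 2.** Let G ∈ 𝒢 generate L, and let s = s(G, L). With oracle balls, Algorithm 1 makes at most d(G) + ψ(ν(s)) + 1 announcements.

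*Proof.* Put n\* = ν(s). The index c found in step 1 is at most c(L). Indeed, either G_{c(L)} is too large for the table, or it passes the test. By Proposition 2, m ≤ n\* at every stage. Hence n\* ∈ I whenever k ≥ ψ(n\*).

At most ψ(n\*) announcements are made with k < ψ(n\*). At every other announcement, the ball points to the announced index at level n\*. Consecutive announcements have different indices. By Lemma 1(1), the depths of these balls at level n\* are strictly increasing. Since n\* ≥ ‖G‖, Lemma 1(2) places them between 0 and d(G). There are thus at most d(G) + 1 of them. ∎

**Lemma 3.** With oracle balls, every sufficiently late stage j outputs G_{i(L)}, with probabilities within O(radius of B_j) of θ(L). If L|n(L) is algebraic, the probabilities are eventually equal to θ(L).

*Proof.* By Lemma 2, k is eventually constant, and then eventually ψ(t) > k. By Theorem 1(3), eventually c = c(L). By Proposition 2, eventually m = n(L).

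From then on I is a fixed finite set of levels, all at least n(L). By Lemma 1(3), late balls point to i(L) at all of them. The other two conditions of step 3 also hold for i(L). The representative q and the point L|n(L) both lie in the core at level n(L), so the Lipschitz property gives the estimate.

Suppose L|n(L) is algebraic. It is eventually among the first t algebraic points, and the finitely many points before it eventually leave the ball. It is then the representative. ∎

**From the sample to the balls.** Fix a rational δ ∈ (0, 1), and put

ε_j = 4^{−j},  N_j = 8 · 16^j · ⌈log₂(4j³/δ)⌉.

Stage j takes place when N_j examples have been read. Let L̂_j be their empirical distribution, and let B_j have centre L̂_j and radius ε_j. For j > 1, the learner first checks that

‖L̂_j − L̂_{j−1}‖ + ε_j ≤ ε_{j−1},  (2)

which ensures B_j ⊆ B_{j−1}. If (2) fails, it starts a new *run* by resetting k to 0.

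Call stage j *bad* if ‖L̂_j − L‖ > ε_j/2. Let T be the last bad stage, with T = 0 if there is none.

**Lemma 4.** E[T] ≤ δ. When T is finite, there is a last run. It starts no later than stage T + 1, and its balls satisfy the assumptions made on the oracle.

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that the empirical distribution function of N examples has uniform error above x with probability at most 2exp(−2Nx²). Number the strings by integers. The probability of a string is a difference of two values of the distribution function. Taking x = ε_j/4 gives

Pr(stage j is bad) ≤ 2exp(−N_j ε_j²/8) ≤ δ/(2j³).

Therefore E[T] ≤ ∑_j j · δ/(2j³) ≤ δ.

If neither j − 1 nor j is bad, the left side of (2) is at most (1/2 + 1/8 + 1/4)ε_{j−1}. So no run starts after stage T + 1. The balls of the last run are nested. Each contains a later ball from a stage that is not bad, and therefore contains L. ∎

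**Theorem 2.** Let 𝒢 be admissible, for instance the class of all context-free grammars. The learner above is deterministic and runs in time polynomial in the size of the sample. Its hypotheses (G, θ) satisfy G ∈ 𝒢 and θ ∈ Θ⁺(G). For every L generated by a member of 𝒢 with real probabilities, the following hold.

1. With probability one, the grammar is eventually G_{i(L)}, a smallest member of 𝒢 generating L.
2. With probability one, the probabilities after N examples are within O(√(log log N / N)) of θ(L), with a constant depending on L. If L can be defined with algebraic probabilities, they are eventually equal to θ(L).
3. Let G ∈ 𝒢 generate L, and let s = s(G, L). With probability at least 1 − δ, the number of mind changes is at most

   **d(G) + ψ(ν(s)).**

   Its expectation exceeds this bound by at most δ.

*Proof.* There are O(log N) stages. Counting frequencies and checking (2) take polynomial time. The rest of stage j substitutes rationals of O(j) bits into formulas of total length at most j. Each output probability is then the unique solution of a univariate formula. It is obtained in polynomial time, as a polynomial with an isolating interval, by real root isolation and sign determination [BPR06].

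By Lemma 4, T is almost surely finite, and Lemma 3 applies to the last run. For N_j ≤ N < N_{j+1} we have ε_j = O(√(log log N / N)). If L can be defined with algebraic probabilities, then L|n(L) is algebraic. This proves parts 1 and 2.

At most T stages precede the last run. They account for at most T mind changes, including a possible change at the first announcement of that run. By Lemma 2, the total is at most T + d(G) + ψ(ν(s)). Since Pr(T > 0) ≤ E[T] ≤ δ, part 3 follows. ∎

**Corollary 1.** The bound of Theorem 2(3) can be made as follows.

1. For the class of linear grammars, or of SDL grammars: d(G) + log\*‖G‖ + O(1).
2. For the class of all grammars and any fixed s₀: d(G), for every cycle-free G of size at most s₀. The learner still identifies the whole class. Its existence is proved non-constructively.
3. For any admissible class and any non-decreasing unbounded φ : ℕ → ℕ: d(G) + φ(s), if the learner has an oracle for a suitable ψ independent of the target. No oracle is needed if φ is computable and ν has a computable upper bound.

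*Proof.* For part 1, take ψ = log\* and use s ≤ ‖G‖² with Proposition 3. For part 2, take ψ(n) = max(0, n − ν(s₀)). For part 3, let ν′ be an upper bound on ν, and take ψ(n) = φ(min{s : ν′(s) ≥ n}). ∎

Randomization gives an explicit polynomial bound for all stochastic context-free languages, with no reference to ν. The use of random choices to reduce mind changes is classical [FBP91].

**Theorem 3.** Let 𝒢 be the class of all cycle-free grammars. There is a randomized polynomial-time learner that satisfies parts 1–3 of Theorem 2, for a random listing of 𝒢 by size. It makes O(s² log s) mind changes in expectation whenever L has a cycle-free grammar of size at most s, where s ≥ 2.

*Proof.* Let M_u be the number of cycle-free grammars of size u. Order them by independent random keys of 3⌈log₂ M_u⌉ bits, breaking ties in a fixed way. A tie has probability at most 1/M_u. Given that there is none, the order is uniform. Let each table cover all possible orders, so that t(j) does not depend on the keys. Keys are drawn when their grammars first enter a table. The proof of Theorem 2 applies to each order.

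Condition on the sample. Call a grammar *refuted* at a stage of the last run if it is in the table and its set K^t misses the ball. A refuted grammar stays refuted, and the time of its refutation, possibly infinite, does not depend on the keys.

All grammars are now cycle-free, so step 3 can accept only i = c, the first unrefuted grammar. Hence each grammar is announced at most once in the last run, and announced grammars have size at most s. Moreover, an announced grammar must be refuted strictly later than all its predecessors of the same size. In a uniform order, the grammar in position r has this property with probability at most 1/r.

Allowing for ties, size u contributes at most 2 + ln M_u announcements in expectation. Since ln M_u = O(u log(u + 1)), summing over u ≤ s and adding E[T] gives the result. ∎

The term d(G) cannot be lowered, whatever the computing power of the learner. The proof forces successive reversals by small perturbations, as is done for causal models in [KM10].

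**Theorem 4.** Let G be any unambiguous grammar. Consider a possibly randomized learner with the following property: for every L generated by a subgrammar of G, almost surely its grammars eventually derive exactly the support of L. Then for every ε > 0 there is θ ∈ Θ⁺(G) on which it makes at least d(G) mind changes with probability greater than 1 − ε.

*Proof.* For each non-terminal, choose as its *base rule* the root rule of a terminal derivation tree of least height. There remain d = d(G) other rules. Order them as r₁, …, r_d so that the left side of r_j is reachable from S using the base rules and r₁, …, r_{j−1}. This is possible. If no remaining rule had a reachable left side, the reachable set would be closed under all rules. It would then be V, and no rule would remain.

Let R_j consist of the base rules and r₁, …, r_j, and let L_j be the set of strings derived with R_j. Some tree over R_j uses r_j, and its yield has no other tree in G. Hence L₀ ⊊ L₁ ⊊ … ⊊ L_d.

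The *mean matrix* of θ records the expected number of occurrences of each non-terminal after one expansion of each non-terminal. If its spectral radius is below one, the expected tree size is finite, so P_{G,θ} has mass one.

We construct θ_j, positive exactly on R_j and with spectral radius below one, and sample sizes m₀ < … < m_j. We require that under θ_j, with probability greater than 1 − ε, the grammar held after m_i examples derives L_i for every i ≤ j.

For j = 0 the mean matrix is nilpotent, and m₀ exists by the assumption on the learner. Given θ_j, move a small amount of weight to r_{j+1} from the base rule with the same left side. As this amount tends to zero, the probability of each tree converges to its value under θ_j. By Scheffé's lemma, the law of the first m_j examples converges in total variation. A sufficiently small amount therefore preserves both strict inequalities, and defines θ_{j+1}.

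Under θ_{j+1}, the learner's grammars almost surely derive L_{j+1} from some point on. So a sufficiently large m_{j+1} keeps the joint probability above 1 − ε. Finally take θ = θ_d. ∎

## 5 Discussion and Conclusion

The identification theorem of [dlHO03] needs neither determinism nor linearity. All stochastic context-free languages can be identified with probability one, in time polynomial in the sample, by smallest grammars with genuine probabilities. For unambiguous linear grammars, including SDL grammars, the worst-case number of mind changes is determined up to an additive log\*‖G‖ + O(1). On the unambiguous grammars below any fixed size, Corollary 1(2) and Theorem 4 match exactly.

The learner is not practical. The sample may have to be enormous before the necessary tables are ready, and the rate in Theorem 2(2) is not uniform over targets. No bound on the sample in terms of size alone is possible, because a necessary rule can have arbitrarily small probability. Polynomial sample bounds, such as those of [CT04] for automata, need further parameters. Theorem 3 also bears on the search for a stronger criterion: demanding polynomially many expected mind changes, in addition to polynomial time, still admits all stochastic context-free languages.

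We leave open whether the term ψ(ν(s)) can be removed, and whether a single deterministic algorithm can achieve a polynomial bound for all cycle-free grammars. A computable bound on ν would settle the second question. It would also decide equivalence of stochastic context-free grammars with rational probabilities, which as far as we know is open.

## 6 Appendix

### 6.1 Proof of Proposition 1

Let x_A(w) be the total weight of the trees with root A and yield w, and let e_A = x_A(λ). The vector e is the least non-negative solution of

e_A = ∑_{A→α} θ(A→α) e(α),

where e is extended multiplicatively and is zero on terminals. So e is a semialgebraic function of θ. Giving terminals the value one instead yields the termination probabilities. This shows that Θ⁺(G) is semialgebraic.

Put

U_{AB} = ∑ θ(A→αBβ) e(α) e(β),

where the sum runs over all occurrences of B in right-hand sides of rules for A.

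Let w ≠ λ. In a tree with yield w, the non-terminal nodes whose yield is all of w form a path from the root. At the last node of this path, every non-terminal child has a shorter yield. Hence

x(w) = ∑_{k≥0} U^k b(w),

where each entry of b(w) is a computable integer polynomial in θ, e and the x_C(w′) with 0 < |w′| < |w|.

Let Γ_{AB} be ∑_k (U^k)_{AB} if this sum is finite, and zero otherwise. If the sum is infinite, then b_B(w) = 0, because x_A(w) ≤ 1. Thus x(w) = Γ b(w) in all cases.

The matrix Γ is semialgebraic in θ. To see this, fix which entries of U are positive. If no path of positive entries, possibly empty, leads from A to B, then Γ_{AB} = 0. Otherwise restrict U to the non-terminals on such paths. The sum is finite exactly when the restricted system y = Uy + 1_B has a non-negative solution. In that case it is the A-coordinate of the least such solution.

Take η(θ) = (θ, e, Γ). The polynomials q_w are obtained by induction on |w|. ∎

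### 6.2 Proof of Proposition 3

Take two linear grammars of size at most s, with weights in their sets Θ. Delete the rules of weight zero and the non-terminals that derive no terminal string. Split the rules so that each emits at most one letter. Then eliminate chain rules. Their geometric series converges, because from every non-terminal some chain leads to a non-chain rule of positive weight.

Putting the two grammars side by side, we write the difference of their string probabilities as g(w) = αf(w). Here α is a row vector, f(w) ∈ ℝ^r with r ≤ 2s, and for suitable matrices

f(azb) = X_a f(zb) + Y_b f(az)  (a, b ∈ Σ, z ∈ Σ\*).

We show that g = 0 as soon as g vanishes on all strings of length at most r + 1 + r|Σ^{≤r+1}|.

**A space of functionals.** Consider all maps Φ : Σ\* × Σ\* → ℝ^r satisfying

Φ(ax, yb) = X_a Φ(x, yb) + Y_b Φ(ax, y).

They include Φ_z(x, y) = f(xzy) for every z. The values of such a map at the pairs (x, λ) and (λ, y) can be chosen freely, and they determine the rest.

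For a row vector v, let [v; x, y] be the functional Φ ↦ vΦ(x, y). These functionals span a direct sum W ⊕ W′, where W is spanned by the [v; x, λ], and W′ by the [v; λ, y] with y ≠ λ.

The recurrence is preserved by appending a letter to the first argument of Φ, or prepending one to the second. We therefore have well-defined commuting linear operators

∂_a[v; x, y] = [v; xa, y],  ∂^b[v; x, y] = [v; x, by].

Write X_x for the product of the X_a along x. Define C : W → ℝ^r by C[v; x, λ] = vX_x. Unfolding the recurrence gives

∂^b[v; x, λ] = [vX_x; λ, b] + ∑_{x=x₁x₂, x₂≠λ} [vX_{x₁}Y_b; x₂, λ].  (3)

In particular, ∂^b maps ker C into W.

**A finite closed family.** Let M_j be the span of the [α; x, y] with |x| ≤ j, and put E_j = M_j ∩ W. By (3), E_j lies in the span of the [v; x, λ] with |x| ≤ j. So dim E_j ≤ r|Σ^{≤j}|.

The subspaces C(E_j) of ℝ^r increase with j. Hence C(E_j) = C(E_{j+1}) for some j ≤ r. With E = E_{j+1}, we get

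E = E_j + (E ∩ ker C),  ∂_a E_j ⊆ E,  ∂^b(E ∩ ker C) ⊆ E.

Suppose every member of E vanishes at Φ_λ. Then every member vanishes at every Φ_z, by induction on |z|. Indeed, write z = az′ = z″b and u = u₁ + u₂, with u₁ ∈ E_j and u₂ ∈ E ∩ ker C. Then

u(Φ_z) = (∂_a u₁)(Φ_{z′}) + (∂^b u₂)(Φ_{z″}) = 0.

Since [α; λ, λ] ∈ E, this gives g = 0.

**The length bound.** Let H_h be the span of the [α; x, y] with |x| ≤ j + 1 and |y| ≤ h. A member of H_{h+1} has the form u₀ + ∑_b ∂^b u_b, with u₀ ∈ H₀ and u_b ∈ H_h.

The W′-component of ∂^b u_b involves only strings beginning with b. Its part on the string b records C of the W-component of u_b. Its part on longer strings is a shifted copy of the W′-component of u_b. So the sum lies in W exactly when every u_b lies in ker C ⊆ W. Thus

H_{h+1} ∩ W = H₀ + ∑_b ∂^b(H_h ∩ ker C).

Each term of the increasing chain H_h ∩ W therefore determines the next, and the chain reaches its union E by h = dim E. Every member of E is consequently a combination of functionals [α; x, y] with |xy| ≤ r + 1 + r|Σ^{≤r+1}|. The value of such a functional at Φ_λ is g(xy), which proves the claim. ∎

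### 6.3 Proof of Proposition 4

We proceed downwards from F_D = ℝ^D. Suppose F_h is closed, semialgebraic and of dimension at most h. Let Z consist of the points of F_h that lie in an open ball O with two properties:

- O satisfies the condition in part 1 of the proposition;
- every open ball contained in O that meets F_h meets it in dimension h.

A semialgebraic set has dimension at least h exactly when some coordinate projection to ℝ^h has non-empty interior. Both properties are therefore first-order, and a formula for Z can be computed. The set Z is open in F_h, so F_{h−1} = F_h ∖ Z is closed.

To bound its dimension, apply (S4) to F_h, the sets K_i^n and the maps σ_i^n. Consider a point that lies in an h-dimensional cell of F_h and in the closure of no other cell of F_h. Near this point, F_h coincides with that cell. A C¹ map on a submanifold is locally Lipschitz, so the point belongs to Z.

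Hence F_{h−1} is covered by the cells of dimension less than h and the sets cl(Q) ∖ Q, where Q ranges over the cells of F_h. By (S3), it has dimension less than h. In particular F_{−1} is empty.

Part 1 holds by construction. If K_i^n contains a point of F_h ∖ F_{h−1}, then it contains the h-dimensional set O ∩ F_h. So h ≤ dim K_i^n ≤ d(G_i), which is part 2. ∎
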